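# How Much Depth Does Weight Decay Need? Exact Rate Exponents for Parallel ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the convergence exponent of overparameterized parallel ReLU networks, trained with weight decay, at every fixed depth $L\ge3$. For regression over the Besov class $B^\alpha_{p,\infty}([0,1]^d)$ with $\alpha>(d+2/L)/p$ and uniform design, the optimally tuned mean square error is $n^{-2\beta/(2\beta+d)}$ up to logarithms, where

$$\beta=\min\Big\{\alpha-\frac{d-1}{L-1}\Big(\frac1p-\frac12\Big)_+,\ \ 2d-\frac{6(d-1)}{L+2}\Big\}.$$

The lower bound covers every data-driven choice of the regularization factor. The earlier bound of Zhang and Wang (2023) has a suboptimal exponent and a term that does not vanish at fixed depth. We improve both of its terms, uniformly in $L$ and also for arbitrary fixed designs, and we remove its assumption on the regularization path. In particular, we characterize when constant depth is minimax optimal up to logarithms.

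## 1 Introduction

*What does one more layer buy* a network trained with weight decay? Nonparametric regression makes the question precise. We observe noisy values of a function from a smoothness class and ask how the error exponent depends on the depth.

**Local adaptivity.** Besov classes with $p<2$ contain functions whose roughness is concentrated on a small set. Linear methods, including kernel ridge regression, are suboptimal for them (Donoho and Johnstone, 1998). ReLU networks are nearly optimal if their sparsity or size is matched to the class (Suzuki, 2019; Yang, 2025).

**Parallel networks and weight decay.** Zhang and Wang (2023) replaced this tuning of the architecture by weight decay on a sum of many narrow subnetworks of depth $L$. For $\alpha>d/p+1$, and under an assumption on the regularization path, their main theorem bounds the mean square error by

$$\tilde O\Big(n^{-\frac{(2\alpha/d)(1-2/L)}{2\alpha/d+1-2/(pL)}}\Big)+e^{-cL}.\tag{1}$$

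This is nearly minimax for $L\asymp\log n$. At fixed depth it does not imply consistency, and it leaves open how much of the loss is real.

| | Depth | Capacity control | Result, up to logarithms |
|---|---|---|---|
| Suzuki (2019) | $\asymp\log n$ | sparsity constraint | minimax for Besov classes |
| Yang (2025) | large enough | tuned size | minimax for Besov classes |
| Yang and Zhou (2024) | 2 | weight norm | minimax for Hölder classes, $\alpha<(d+3)/2$ |
| Zhang and Wang (2023) | any $L\ge3$ | weight decay | conditional upper bound (1) |
| **This paper** | any $L\ge3$ | weight decay | matching upper and lower bounds |

**Summary of results.**

1. We improve the exponent in (1) at every depth and multiply its constant term by a negative power of $n$ (Theorem 1). The regularization factor is explicit, and the width does not depend on $\alpha$.
2. For uniform design and fixed depth, no choice of the regularization factor gives a better exponent (Theorem 2).
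3. A fixed depth is therefore minimax up to logarithms exactly when $\alpha\le 2d-6(d-1)/(L+2)$ and either $d=1$ or $p\ge2$.

Two techniques may be useful elsewhere. The upper bound represents large spline coefficients by local subnetworks and the remainder by ridge functions, with a split that depends on the depth. The lower bound restricts the Fourier transform to a random thin tube, which controls cancellation between subnetworks. Appendix A discusses further related work.

## 2 Preliminary

### 2.1 Notation and Problem Setup

Let $\Omega=[0,1]^d$. We observe $y_i=f_0(x_i)+\sigma Z_i$ for $i\le n$, with $\sigma>0$ and independent standard Gaussian $Z_i$. In the *fixed design*, the $x_i\in\Omega$ are arbitrary. In the *uniform design*, they are i.i.d. uniform on $\Omega$ and independent of the noise. Write

$$\|h\|_n^2=\frac1n\sum_ih(x_i)^2,\qquad \mathrm{MSE}(\hat f)=\mathbb E\|\hat f-f_0\|_n^2 .$$

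The corresponding inner product is $\langle\cdot,\cdot\rangle_n$, and $|\cdot|$ is the Euclidean norm.

A *subnetwork* has $L$ affine maps and $L-1$ hidden ReLU layers of width $w$. The estimator is a global solution of

$$\min\ \Big\|y-\sum_{j=1}^Mf_j\Big\|_n^2+\frac\lambda L\sum_{j=1}^M\sum_{\ell=1}^L\|W_j^{(\ell)}\|_F^2,\tag{2}$$

where $W_j^{(\ell)}$ are the weight matrices of the subnetwork $f_j$. Biases are not penalized.

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,p,w,\sigma$. In the lower bounds they may also depend on $L$. We always take $n$ larger than such a constant. The notation $\tilde O$ hides powers of $L$ and $\log n$.

### 2.2 Besov and Bounded Variation Classes

For $1\le p\le\infty$, let $\mathcal B$ be the unit ball of $B^\alpha_{p,\infty}(\Omega)$. The norm is $\|f\|_p+\sup_{t>0}t^{-\alpha}\omega(f,t)_p$, where $\omega$ is the modulus of smoothness of order $\lfloor\alpha\rfloor+1$. This space contains the Besov spaces with any other third index, and a different radius changes only constants. For $\alpha>d/p$, members of $\mathcal B$ are continuous and uniformly bounded. The minimax rate is $n^{-2\alpha/(2\alpha+d)}$.

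For $d=1$, the class $BV(k)=\{f:\|f\|_\infty+TV(f^{(k)})\le1\}$ is bounded in $B^{k+1}_{1,\infty}$.

## 3 Main Results: Parallel ReLU Networks at Every Depth

Throughout, assume

$$L\ge3,\qquad w\ge3d+4,\qquad M\ge n,\qquad \alpha>(d+2/L)/p .$$

Define

$$\alpha_L=\begin{cases}\alpha-\dfrac{d-1}{L-1}\Big(\dfrac1p-\dfrac12\Big)_+&\text{for uniform design},\\[2mm]\alpha-\dfrac{d-1}{pL}&\text{for fixed design},\end{cases}\qquad \gamma_L=2d-\frac{6(d-1)}{L+2}.$$

**Theorem 1.** *For either design, with the deterministic $\lambda$ given in (11), every solution of (2) satisfies*

$$\sup_{f_0\in\mathcal B}\mathrm{MSE}(\hat f)\le CL^2(\log n)^C\Big(n^{-\frac{2\alpha_L}{2\alpha_L+d}}+e^{-cL}\,n^{-\frac{2\gamma_L}{2\gamma_L+d}}\Big).$$

**Theorem 2.** *Fix $L$, take the uniform design, and put $\beta=\min\{\alpha_L,\gamma_L\}$. For every rule that selects $\lambda>0$ and a solution of (2) from the data,*

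$$\sup_{f_0\in\mathcal B}\mathrm{MSE}(\hat f)\ge(\log n)^{-C}\,n^{-\frac{2\beta}{2\beta+d}} .$$

*With $\gamma_L$ in place of $\beta$, the bound holds at the single target $f_0(x)=a_0x_1^2$, for a small constant $a_0>0$.*

**Comparison with (1).** The exponent in (1) equals $2\beta'/(2\beta'+d)$, where

$$\beta'=\frac{\alpha(1-2/L)}{1+(2/L)(2\alpha/d-1/p)}<\alpha(1-2/L).$$

For both designs, $\alpha_L\ge\alpha(1-1/L)$. So each term of (1) improves by a power of $n$ at every fixed depth. Taking $L$ to be a large multiple of $\log n$ gives the minimax rate up to logarithms for all $\alpha>d/p$.

**The effect of depth.** Together, the theorems identify when constant depth suffices.

**Corollary 3.** *Under uniform design, the optimally tuned network of fixed depth $L$ is minimax up to logarithms if and only if $\alpha\le\gamma_L$ and either $d=1$ or $p\ge2$.*

For $d\ge2$, the threshold increases strictly with each layer, from $\gamma_3=(4d+6)/5$ towards $2d$. Formally setting $L=2$ gives $(d+3)/2$, the threshold in the upper bound of Yang and Zhou (2024).

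**The price of local adaptivity.** For $d\ge2$ and $p<2$, every fixed depth loses a power of $n$. Below saturation, the lost smoothness is exactly $\frac{d-1}{L-1}(\frac1p-\frac12)$.

**Bounded variation classes.** In one dimension, $\alpha_L=\alpha$ and $\gamma_L=2$.

**Corollary 4.** *On $BV(k)$ with $k\ge1$, the MSE is $\tilde O(n^{-(2k+2)/(2k+3)}+e^{-cL}n^{-4/5})$. For fixed $L$ and uniform design, the best attainable exponent is exactly $4/5$.*

The best linear exponent on $BV(k)$ is $(2k+1)/(2k+2)$. Thus a fixed depth beats all linear methods on $BV(1)$, and is asymptotically worse than the best of them for $k\ge2$.

## 4 Proof Overview

Put $q=2/L$ and $\kappa=d+q-(d-1)/L$. Then $2d/3\le\kappa\le2d$ and $\kappa/\gamma_L=(1+q)/2$. To an accuracy $\epsilon$ we associate a budget and a regularization level:

$$P_*(\epsilon)=\epsilon^q(n\epsilon^2)^{\kappa/d},\qquad \lambda_*(\epsilon)=\frac{\epsilon^2}{P_*(\epsilon)}=n^{-\kappa/d}\epsilon^{-3q/d}.$$

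Both theorems compare $P_*(\epsilon)$ with the cost of approximating $f_0$ to accuracy $\epsilon$.

### 4.1 Equivalence to $\ell_q$ Sparse Regression

Let $\mathcal G$ be the set of subnetworks $g$ with $g(0)=0$ and all $\|W^{(\ell)}\|_F\le1$. From now on, a *network* is a finite expansion $f=a+\sum_ja_jg_j$ with $g_j\in\mathcal G$. Its *cost* is $P(f)=\sum_j|a_j|^q$. Costs add under sums, and $P(tf)=|t|^qP(f)$.

**Proposition 5.** *Problem (2) has a solution. Every solution minimizes $\|y-f\|_n^2+\lambda P(f)$ over all networks, with any number of terms.*

This equivalence is known (Savarese et al., 2019; Zhang and Wang, 2023).

### 4.2 Estimation Error Analysis

All of $\mathcal G$ lies within about $R^{-3/2}$ of one linear space of dimension about $R^d$. Only the residuals need to be charged to the penalty, which gives the following inequality.

**Proposition 6.** *Fix the design and $\epsilon\in[n^{-1/2},1]$. There is an event of probability at least $1-2n^{-4}$ on which, for all $f_0\in\mathcal B$, all $\lambda\ge C_0L^2(\log n)\lambda_*(\epsilon)$, all solutions $\hat f$ and all networks $f$,*

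$$\|\hat f-f_0\|_n^2+\lambda P(\hat f)\le3\|f-f_0\|_n^2+3\lambda P(f)+C\epsilon^2\log n .$$

### 4.3 Approximation Error Analysis

For uniform design, let $r=2$ and let $\mu$ be Lebesgue measure on $\Omega$. For fixed design, let $r=\infty$ and let $\mu$ be the empirical measure. In both cases $\|\cdot\|_{L^2(\mu)}\le\|\cdot\|_r$ on continuous functions, and

$$\alpha_L=\alpha-\frac{d-1}{L-2/r}\Big(\frac1p-\frac1r\Big)_+ .$$

**Theorem 7.** *For $f_0\in\mathcal B$ and $\epsilon\in[n^{-1/2},1]$, some network $f$ satisfies*

$$\|f-f_0\|_{L^2(\mu)}\lesssim\epsilon\log n,\qquad P(f)\lesssim(\log n)^C\epsilon^q\big(\epsilon^{-\kappa/\alpha_L}+e^{-c_1L}\epsilon^{-\kappa/\gamma_L}\big).$$

### 4.4 Lower Bound Analysis

Here $L$ is fixed and the design is uniform. Call a sequence $\epsilon=\epsilon_n$ *admissible* if $n^{-1/2+a}\le\epsilon\le n^{-a}$ for some fixed $a>0$. "With high probability" means with probability tending to one.

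A small $\lambda$ forces the solution to fit noise. Consequently, an accurate solution cannot spend much more than the budget.

**Proposition 8.** *Let $\epsilon$ be admissible. With high probability, the following holds for all $f_0\in\mathcal B$ and $\lambda>0$. If a solution satisfies $\|\hat f-f_0\|_n\le\epsilon$, then for every network $f$,*

$$P(\hat f)\le3P(f)+(\log n)^C\big(1+\epsilon^{-2}\|f-f_0\|_n^2\big)P_*(\epsilon).$$

The next two results show that both terms of Theorem 7 are necessary.

**Proposition 9.** *Let $\epsilon$ be admissible and $f_0(x)=a_0x_1^2$. With high probability, every network with $\|f-f_0\|_n\le\epsilon$ has $P(f)\gtrsim\epsilon^{-(1-q)/2}=\epsilon^{q-\kappa/\gamma_L}$.*

**Proposition 10.** *Let $d\ge2$ and $p<2$. Let $R\ge n^a$, for some fixed $a>0$, satisfy $R^{2d-1}\log n\le n$. Put $\epsilon=c_2R^{-\alpha_L}$ for a small constant $c_2$. There is a random function $f_\theta$, independent of the design and noise, such that with high probability:*

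- *$f_\theta\in\mathcal B$ and $\|f_\theta\|_n^2\le\epsilon^2\log n$;*
- *every network with $\|f-f_\theta\|_n\le\epsilon$ has $P(f)\gtrsim\epsilon^{q-\kappa/\alpha_L}/\log n$.*

## 5 Conclusion and Discussion

For $d\ge2$, each added layer raises the smoothness at which a parallel network saturates and reduces its loss from spatial inhomogeneity. We have computed both effects exactly at the level of exponents.

We have not optimized the logarithms or the dependence on $w$. We assume $M\ge n$, whereas (1) is stated for some sublinear $M$. The lower bound concerns uniform design, and we do not claim that the fixed-design exponent is sharp for $d\ge2$ and $p<\infty$. As in (1), the results concern global minimizers, and $\lambda$ depends on the class.

## A Other Related Works

**Norm-controlled networks.** Z. Zhang et al. (2023) extended (1) to convolutional residual classifiers, again with a suboptimal exponent and a constant term at fixed depth. For one hidden layer, see Bach (2017), Parhi and Nowak (2021), Siegel and Xu (2024), and Wang (2026).

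**Networks of tuned size.** Ou and Bölcskei (2026) remove logarithmic factors for Lipschitz regression. Li et al. (2026) do so for Hölder regression with a special activation. Both match the size or parameter range of the network to $n$.

**Sources of the tools.** Lemma 12 follows the use of low-crossing partitions by Matoušek (1996). Lemma 13 uses Maurey's sampling argument (Pisier, 1981). Lemma 14 combines the squaring network of Yarotsky (2017) with the debiasing device of Rhee and Glynn (2015). Lemma 16 is in the spirit of Petrushev (1998) and Candès (1999). Curvature as an obstruction at fixed depth appears in Yarotsky (2017). The Fourier recursion over faces of a polytope is classical (Brandolini et al., 1997; Diaz et al., 2016).

## B Proof of Estimation Error

### B.1 Subnetworks and the Equivalent Problem

**Lemma 11.** *Each $g\in\mathcal G$ is 1-Lipschitz and is affine on each cell of an arrangement of at most $H=wL2^{wL}$ hyperplanes. The set $\mathcal G$ is compact in $C(\Omega)$. For $\delta\le1$, it contains a $\delta$-net of log-cardinality at most $CL\log(CL/\delta)$.*

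*Proof.* Every layer is 1-Lipschitz. Given the on/off pattern of the earlier neurons, a preactivation is affine. The zero sets of the nonconstant functions obtained this way form the arrangement.

Let $h_\ell(x)$ be the output of layer $\ell$ minus its value at $0$. Then $h_0=x$, $g=W^{(L)}h_{L-1}$, and

$$h_\ell=(W^{(\ell)}h_{\ell-1}+b_\ell)_+-(b_\ell)_+$$

for suitable vectors $b_\ell$. On $\Omega$ we have $|h_\ell|\le\sqrt d$, so clipping the entries of $b_\ell$ to $[-\sqrt d,\sqrt d]$ changes nothing. This leaves $O(L)$ parameters in a compact set. Perturbing each by $\delta'$ within that set changes $g$ by $O(L\delta')$. ∎

Note that $H^q\lesssim1$ uniformly in $L$.

*Proof of Proposition 5.* By homogeneity, a subnetwork whose Frobenius norms have product $a$ equals a constant plus $ag$ with $g\in\mathcal G$. By AM–GM, $L^{-1}\sum_\ell\|W^{(\ell)}\|_F^2\ge a^q$, and balancing the layers gives equality. So (2) is the stated problem restricted to $M$ terms. Compactness gives a solution.

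If a network has more than $n$ nonzero terms, there is a nontrivial relation $\sum_jv_jg_j=0$ on the design. The function $t\mapsto\sum_j|a_j+tv_j|^q$ is concave and nonnegative on the maximal interval around $0$ on which no coefficient vanishes. At some finite endpoint it is therefore no larger than at $0$. Repeating this leaves at most $n\le M$ terms, with the same fitted values and no larger cost. ∎

### B.2 A Linear Space Close to All Subnetworks

**Lemma 12.** *For any design and $R\ge1$, there is a subspace $V\subset\mathbb R^n$ containing the constants such that $\dim V\lesssim R^d\log n$ and $\inf_{v\in V}\|g-v\|_n^2\lesssim HR^{-3}$ for all $g\in\mathcal G$.*

*Proof.* Say that a hyperplane *splits* a set if the set has points strictly on both sides. By the partition theorem of Matoušek (1992), for $2\le s<n'$, any $n'$ points in $\mathbb R^d$ can be divided into classes with sizes in $[s,2s)$ so that every hyperplane splits $O((n'/s)^{1-1/d})$ classes. Repeated points are handled by a small perturbation, and $d=1$ by sorting.

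We may assume $R\ge2$. While $n'>2R^d$ points remain, apply the theorem with $s=\lceil n'/R^d\rceil$. There are $\asymp R^d$ classes. Integrating the splitting bound over axis-parallel hyperplanes shows that their diameters sum to $O(R^{d-1})$. Hence at least half of them have diameter $O(1/R)$. Set these classes aside; they contain at least $n'/3$ points.

After $O(\log n)$ rounds, make the remaining points singletons. In one round, the classes split by a given hyperplane contain $O(n'/R)$ points. Over all rounds they contain $O(n/R)$ points.

Let $V$ consist of the vectors that are affine on each class. If none of the $H$ hyperplanes of $g$ splits a class, the class lies in a closed cell, and $g$ is affine on it. On every other class, $g$ is within $O(1/R)$ of a constant. ∎

### B.3 The Oracle Inequality

**Lemma 13.** *Let $Z$ be a standard Gaussian vector, $V$ a subspace, and $\mathcal U$ a set of at most $e^\Lambda$ vectors, where $\Lambda\ge1$. Let $t\ge1$. With probability at least $1-e^{-t}$, every finite sum $h=v+\sum_jh_j$, with $v\in V$ and each $h_j$ a multiple of an element of $\mathcal U$, satisfies*

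$$\langle Z,h\rangle\le\tfrac1{16}|h|^2+C(\dim V+t)+C\Lambda\sum_j|h_j|^q .$$

*Proof.* The $\chi^2$ tail bound and a union bound give, with the stated probability,

$$|\Pi Z|^2\le C(\dim V+t+K\Lambda)$$

for all $K\ge0$ and all projections $\Pi$ onto the span of $V$ and $K$ elements of $\mathcal U$. Fix such a $Z$.

Keep each nonzero $h_j$ independently with probability $\pi_j=\min\{1,|h_j|\}$, and divide it by $\pi_j$ if kept. The resulting sum $\tilde h$ has mean $h$, and $\mathbb E|\tilde h|^2\le|h|^2+\sum_j\pi_j$. The expected number of kept terms is $\sum_j\pi_j\le\sum_j|h_j|^q$. Now average the inequality $\langle Z,\tilde h\rangle\le\frac1{16}|\tilde h|^2+4|\Pi Z|^2$. ∎

*Proof of Proposition 6.* Take $V$ from Lemma 12 with $R^d=n\epsilon^2$. Let $\mathcal U$ be the projection onto $V^\perp$ of an $n^{-2L-3}$-net of $\mathcal G$, so that $\Lambda\lesssim L^2\log n$. Work on the event of Lemma 13 with $t=4\log n$, intersected with $\{\|Z\|_n\le2\}$.

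Comparison with the zero network gives $\|\hat f-f_0\|_n^2+\lambda P(\hat f)\lesssim1$. Since $\lambda\ge n^{-2}$, we have $P(\hat f)\le n^3$, and the claim is trivial if $P(f)>n^3$.

Otherwise, the absolute coefficients of $\hat f-f$ sum to at most $(2n^3)^{L/2}\le n^{2L}$. Moving its subnetworks to the net changes it by at most $n^{-3}$. Apply Lemma 13 to the resulting vector divided by $\sigma$, for which $|h_j|\lesssim|a_j|(nHR^{-3})^{1/2}$. Since $n^{-1}(nR^{-3})^{q/2}=\lambda_*(\epsilon)$, for large $C_0$ we obtain

$$2\sigma\langle Z,\hat f-f\rangle_n\le\tfrac14\|\hat f-f\|_n^2+C\epsilon^2\log n+\tfrac\lambda2\big(P(\hat f)+P(f)\big).$$

Optimality gives

$$\|\hat f-f_0\|_n^2+\lambda P(\hat f)\le\|f-f_0\|_n^2+\lambda P(f)+2\sigma\langle Z,\hat f-f\rangle_n .$$

Combine the two displays with $\|\hat f-f\|_n^2\le2\|\hat f-f_0\|_n^2+2\|f-f_0\|_n^2$. ∎

## C Proof of Approximation Error

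Fix $m=\lceil3\alpha\rceil+6$. With $c_1$ chosen in the next proof, put

$$\Psi(t)=(1+t)^{q+1/m}+e^{-c_1L}(1+t)^{(1+q)/2}.$$

This function is increasing and concave, and $\Psi(t)\lesssim t$ for $t\ge1$. A *feature of size $\zeta$* is a function $z(x)=v^\top(Wx+b)_++b'$ with at most $w$ hidden units and $|v|\,\|W\|_F\le\zeta$. Every affine function is a feature of size comparable to its slope.

### C.1 Univariate Profiles and B-splines

**Lemma 14.** *Let $u\in C^m(\mathbb R)$ vanish outside $[0,1]$, with $\|u\|_{C^m}\le b$, and let $\tau>0$. There are a function $\bar u$ and a random function $\tilde u$, both vanishing outside $[0,1]$, such that pointwise*

$$|\bar u-u|\lesssim\tau,\qquad \mathbb E\tilde u=u,\qquad \operatorname{Var}\tilde u\lesssim\tau^2 .$$

*For every feature $z$ of size $\zeta$, the compositions are networks with*

$$P(\bar u\circ z)+\mathbb EP(\tilde u\circ z)\lesssim(\zeta\tau)^q\,\Psi(b/\tau).$$

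*Proof.* The linear interpolant of $u$ on the grid $\mathbb Z/J$ is $\sum_{l=0}^Ja_l(t-l/J)_+$, with $|a_l|\lesssim b/J$. Each $(z-l/J)_+$ is a subnetwork with norm product at most $\zeta$. So the composed interpolant costs $O((\zeta b)^qJ^{1-q})$.

By Taylor's formula, the interpolation error at $(l+s)/J$, for $s\in[0,1]$, is

$$\sum_{i=2}^{m-1}\frac{u^{(i)}(l/J)}{i!\,J^i}(s^i-s)+O(bJ^{-m}).\tag{3}$$

Yarotsky's network approximates the square on $[0,1]$ within $4^{-k}$, using width 3, depth $O(k)$ and bounded weights. Use $st=(\frac{s+t}2)^2-(\frac{|s-t|}2)^2$ repeatedly, clipping to $[0,1]$ after each product and carrying $s$ in one extra unit. This approximates $s^i$ within $O(e^{-c_0L})$, using width 7, bounded weights and $L-2$ affine maps.

Subtracting the affine interpolant at $0$ and $1$ gives $\pi_i$ with

$$\pi_i(0)=\pi_i(1)=0,\qquad |\pi_i(s)-(s^i-s)|\lesssim e^{-c_0L}.$$

If $L$ is below the constant this construction requires, take $\pi_i=0$.

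For each $l<J$, add to the interpolant the sum in (3), with $s^i-s$ replaced by $\pi_i\big((Jt-l)_+-(Jt-l-1)_+\big)$. Each added term vanishes outside its own grid interval. Composed with $z$, it has norm product at most $C^Lb\zeta/J$, and $(C^L)^q=C^2$. The resulting function $u_J$ therefore satisfies

$$\|u_J-u\|_\infty\lesssim b(J^{-m}+e^{-c_0L}J^{-2}),\qquad P(u_J\circ z)\lesssim(\zeta b)^qJ^{1-q}.$$

With $t=1+b/\tau$, choose $J=\lceil t^{1/m}+(e^{-c_0L}t)^{1/2}\rceil$. Then $\bar u=u_J$ has the required properties, with $c_1=c_0/6$.

Finally, take independent Bernoulli variables $\chi_i$ with means $4^{-i}$, and set

$$\tilde u=u_J+\sum_{i\ge1}4^i\chi_i\,(u_{2^iJ}-u_{2^{i-1}J}).$$

The sum has finitely many terms almost surely, and its mean is $u$. Its variance is $\lesssim\sum_i4^i(4^{-i}\tau)^2\lesssim\tau^2$. Its expected cost is $\lesssim(\zeta b)^qJ^{1-q}\sum_{i\ge0}2^{-i(1-q)}$, and $q\le2/3$. ∎

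Let $B$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$. Put $B_{j,k}(x)=\prod_iB(2^jx_i-k_i)$.

**Lemma 15.** *For $a\in\mathbb R$ and $\tau>0$, some network vanishes outside the support of $B_{j,k}$, is uniformly within $O(\tau)$ of $aB_{j,k}$, and costs $O((2^j\tau)^q\Psi(|a|/\tau))$.*

*Proof.* By symmetry and the truncated power formula, $B$ is a linear combination of $m$th powers of the tents $(\min\{x,m+1-x\}-l)_+$, for integers $0\le l<(m+1)/2$. Each tent uses three ReLUs. It thus suffices to treat $F(t)=a\prod_it_i^m$, where $t_i$ is a tent in $2^jx_i-k_i$.

By polarization, $F$ is a combination of finitely many powers of linear forms. On $[0,m+1]^d$ it therefore equals a finite sum $\sum_lu_l(v_l\cdot t+\frac12)$, where $u_l$ is supported in $[0,1]$ and $\|u_l\|_{C^m}\lesssim|a|$. Replace each $u_l$ by $\bar u_l$ to obtain $\bar F$, and form

$$\sum_{E\subset\{1,\dots,d\}}(-1)^{d-|E|}\bar F(t\mathbf 1_E),$$

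where $t\mathbf 1_E$ sets the coordinates outside $E$ to zero. This operation fixes $F$, so the error is still $O(\tau)$. The sum vanishes exactly whenever some $t_i=0$. Every argument of a $\bar u_l$ is a feature with at most $3d$ units and size $O(2^j)$, so Lemma 14 gives the cost. ∎

### C.2 Trigonometric Polynomials

Let $\mathcal T_R$ be the real trigonometric polynomials with frequencies in $\pi\mathbb Z^d\cap[-R,R]^d$. Write $|T|$ for the $\ell_2$ norm of the coefficients.

**Lemma 16.** *For $R\ge1$, $T\in\mathcal T_R$ and $\epsilon>0$, there is a random network $\tilde T$ such that, pointwise on $\Omega$,*

$$|\mathbb E\tilde T-T|\lesssim e^{-c\sqrt R}|T|,\qquad \operatorname{Var}\tilde T\le\epsilon^2,$$

*and $\mathbb EP(\tilde T)\lesssim R^\kappa\epsilon^q\,\Psi(|T|/\epsilon)$.*

*Proof.* The constant term is free. Split the other frequencies into $d$ groups according to their largest coordinate in absolute value. It suffices to treat $T=\sum_\xi a_\xi e^{i\xi\cdot x}$, where $\xi=(\xi',\xi_d)$ and $|\xi_d|=|\xi|_\infty>0$.

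Choose $\Phi$ on $\mathbb R^{d-1}$ whose Fourier transform is a Gevrey cutoff, equal to 1 on $[-1,1]^{d-1}$ and supported in $[-2,2]^{d-1}$, so that $|\Phi(v)|\lesssim e^{-c\sqrt{|v|}}$. Poisson summation gives

$$e^{iv\cdot s}=\sum_{\nu\in\mathbb Z^{d-1}}\Phi(v-\nu)e^{i\nu\cdot s}\qquad(|s|_\infty\le1).$$

Apply this with $v=R\xi'/\xi_d$ and $s=\xi_dx'/R$. Up to an error $O(e^{-c\sqrt R}|T|)$ on $\Omega$,

$$T(x)=\sum_{|\nu|_\infty\le2R}h_\nu\Big(x_d+\frac{\nu\cdot x'}R\Big),\qquad h_\nu(t)=\operatorname{Re}\sum_\xi a_\xi\,\Phi\Big(\frac{R\xi'}{\xi_d}-\nu\Big)e^{i\xi_dt}.$$

For $d=1$, the sum is just $T$. For fixed $\xi_d$, the points $R\xi'/\xi_d$ are 1-separated. Schur's test therefore gives $\sum_\nu|h_\nu|^2\lesssim|T|^2$.

Take a smooth $\vartheta$ supported in $[0,1]$ with $\sum_l\vartheta(t-l/2)=1$. Put $u_{\nu l}(t)=\vartheta(t)h_\nu((t+l/2)/R)$. On $\Omega$, the sum above becomes

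$$\sum_{\nu,l}u_{\nu l}(Rx_d+\nu\cdot x'-l/2),$$

with $O(R)$ values of $l$ for each $\nu$. Let $b_{\nu l}=\|u_{\nu l}\|_{C^m}$. The Sobolev inequality on $[0,1]$ and Parseval's identity give $\sum_lb_{\nu l}^2\lesssim R|h_\nu|^2$. So there are $\asymp R^d$ terms, and the average of $b_{\nu l}$ is $O(R^{-(d-1)/2}|T|)$.

Replace each $u_{\nu l}$ independently by $\tilde u_{\nu l}$ from Lemma 14, with $\tau=c\epsilon R^{-(d-1)/2}$. At any point only $O(R^{d-1})$ terms can be nonzero, which gives the variance bound. By Jensen's inequality, the expected cost is

$$\lesssim R^d(R\tau)^q\Psi(|T|/\epsilon)\asymp R^\kappa\epsilon^q\Psi(|T|/\epsilon).\qquad∎$$

### C.3 Proof of Theorem 7

We use the B-spline decomposition of DeVore and Popov (1988) and Dũng (2011). Since $d/p<\alpha<m$, every $f_0\in\mathcal B$ has a uniformly convergent expansion on $\Omega$,

$$f_0=\sum_{j\ge0}\sum_ka_{j,k}B_{j,k},\qquad \|a_{j,\cdot}\|_{\ell_p}\lesssim2^{-j(\alpha-d/p)},$$

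over the splines whose supports meet $\Omega$. Within each level, the supports have bounded overlap.

Define the real number $j_*$ by $2^{-j_*\alpha_L}=\epsilon$, and put

$$t_j=2^{-j\alpha_L}/\epsilon,\qquad E_j=2^{j\kappa}\epsilon^q\Psi(t_j),\qquad \rho_j=2^{-j(d-1)/(L-2/r)} .$$

If $p<r$, then

$$2^{-j\alpha}\rho_j^{1/r-1/p}=2^{-j\alpha_L},\qquad 2^{j(d+q)}\rho_j^{1-q/r}=2^{j\kappa}.\tag{4}$$

In that case, call the $S_j=\lceil2^{jd}\rho_j\rceil\asymp2^{jd}\rho_j$ coefficients of largest magnitude at level $j$ *large*. If $p\ge r$, no coefficient is called large.

**Step 1: the other coefficients.** Let $D_j$ be level $j$ with its large terms removed. For $p<r$, the remaining coefficients have $\ell_r$ norm at most $S_j^{1/r-1/p}\|a_{j,\cdot}\|_{\ell_p}$. In all cases, the derivatives of $D_j$ of order $s\le m$ thus have $L^r$ norm $O(2^{j(s-\alpha_L)})$.

Multiply $\sum_jD_j$ by a smooth cutoff equal to 1 on $\Omega$ and supported in $(-\frac12,\frac32)^d$. Let $D$ be its extension with period 2. Jackson's inequality gives $U_i\in\mathcal T_{2^i}$ such that, over a period,

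$$\|D-U_i\|_r\lesssim\sum_j\min\{1,2^{(j-i)m}\}2^{-j\alpha_L}\lesssim2^{-i\alpha_L}.$$

Put $U_{-1}=0$. For $0\le i\le\lceil j_*\rceil$, apply Lemma 16 to $U_i-U_{i-1}$ with $R=\max\{2^i,\log^3n\}$. By Markov's inequality, some realization of the sum is within $O(\epsilon\log n)$ of $D$ in $L^2(\mu)$ and costs at most $(\log n)^C\max_{i\le\lceil j_*\rceil}E_i$.

**Step 2: large coefficients with $j\le j_*$.** Apply Lemma 15 with $\tau_j=\epsilon\rho_j^{-1/r}$. The $L^r$ error at level $j$ is $\lesssim\tau_j(2^{-jd}S_j)^{1/r}\lesssim\epsilon$.

The average magnitude of a large coefficient is at most $S_j^{-1/p}\|a_{j,\cdot}\|_{\ell_p}\lesssim t_j\tau_j$. By Jensen's inequality and (4), the cost is $\lesssim S_j(2^j\tau_j)^q\Psi(t_j)\asymp E_j$.

**Step 3: large coefficients with $j>j_*$.** Levels beyond $C\log n$ contribute $O(\epsilon)$ uniformly, and we discard them. For the other levels, define $v_j$ by $v_j^{1-p/r}=t_j^{-p/r}$, and put $\tau_j=\epsilon v_j\rho_j^{-1/r}$. Discard the coefficients of magnitude at most $\tau_j$, and apply Lemma 15 to the rest. By (4),

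$$N_j:=\big(\|a_{j,\cdot}\|_{\ell_p}/\tau_j\big)^p\lesssim2^{jd}\rho_j(t_j/v_j)^p .$$

The $L^r$ error is $\lesssim\tau_j(2^{-jd}N_j)^{1/r}\lesssim\epsilon$. Since $\Psi(t)\lesssim t^p$ for $t\ge1$, the cost is

$$\lesssim(2^j\tau_j)^qN_j\lesssim2^{j\kappa}\epsilon^q\,t_j^{\,b},\qquad b=\frac{1-q/r}{1/p-1/r}\ge p .$$

Now $\alpha_Lb=\alpha b-(d-1)/L\ge\alpha p-(d-1)/L\ge\kappa$. So the cost bound is nonincreasing in $j$, and it is $O(E_{j_*})$.

**Step 4: summation.** Steps 2 and 3 use $O(\log n)$ levels. For $0\le j\le j_*+1$, the quantity $E_j$ is comparable to a sum of two geometric sequences. Hence

$$E_j\lesssim E_{j_*}+E_0\lesssim\epsilon^q\big(\epsilon^{-\kappa/\alpha_L}+\epsilon^{-q-1/m}+e^{-c_1L}\epsilon^{-\kappa/\gamma_L}\big).$$

If $L\ge6\alpha$, then $q+1/m\le2/(3\alpha)\le\kappa/\alpha_L$, so the first term absorbs the middle one. If $L<6\alpha$, then $e^{-c_1L}\gtrsim1$ and $q+1/m\le(1+q)/2$, so the last term absorbs it. ∎

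## D Proof of the Lower Bounds

### D.1 Proof of Proposition 8

Let $V_0$ be the space of 1-periodic elements of $\mathcal T_R$. Choose $R^d\asymp n\epsilon^2$ so that $N=\dim V_0\ge10n\epsilon^2/\sigma^2$.

The squares of an orthonormal basis of $V_0$ sum to $N$ at every point, and $N\log N=o(n)$. The matrix Chernoff bound (Tropp, 2012) shows that the empirical Gram matrix has least eigenvalue at least $1/2$, except with probability $Ne^{-cn/N}$. Thus $|T|^2\le2\|T\|_n^2$ on $V_0$. Let $\Pi$ be the empirical projection onto $V_0$. With high probability, we also have $\sigma\|\Pi Z\|_n\ge3\epsilon$ and $\|Z\|_n\le2$.

If $\|\hat f-f_0\|_n\le\epsilon$, then $\|\Pi(y-\hat f)\|_n\ge2\epsilon$. So some $T\in V_0$ with $\|T\|_n=\epsilon$ satisfies

$$\|y-\hat f-T\|_n^2\le\|y-\hat f\|_n^2-3\epsilon^2 .$$

Take $\tilde T$ from Lemma 16. Its expected cost is $O(P_*(\epsilon))$, and its bias is smaller than any power of $1/n$. Comparing $\hat f$ with $\hat f+\tilde T$ and averaging gives

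$$0\le-3\epsilon^2+\epsilon^2+o(\epsilon^2)+C\lambda P_*(\epsilon).$$

Hence $\lambda\gtrsim\lambda_*(\epsilon)$.

Since $\lambda_*(\epsilon)$ is proportional to $\epsilon^{-3q/d}$, this $\lambda$ meets the condition of Proposition 6 at accuracy $\epsilon(\log n)^C$, for a large constant $C$. Divide that oracle inequality by $\lambda$. None of the events used depends on $f_0$ or $\lambda$. ∎

### D.2 Proof of Proposition 9

We may assume $P(f)\le\epsilon^{-(1-q)/2}$. We first pass from the design to Lebesgue measure.

Let $\mathcal H$ be the set of networks with at most $4\epsilon^{-2}$ terms, subnetworks in an $n^{-L-1}$-net of $\mathcal G$, and all coefficients in $\epsilon^2\mathbb Z\cap[-n^L,n^L]$. Then $\log|\mathcal H|=o(n)$. Fix a large constant $K$. By Hoeffding's inequality, with high probability, the empirical and Lebesgue measures of $\{|h-f_0|>K\epsilon\}$ differ by at most $1/30$ for all $h\in\mathcal H$.

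The absolute coefficients of $f$ sum to at most $n^{L/2}$, and its constant term is $O(n^{L/2})$. Move its subnetworks to the net. Round its coefficients independently and without bias to neighboring multiples of $\epsilon^2$. The expected number of surviving terms is at most $\epsilon^{-2q}P(f)\le\epsilon^{-2}$, and the pointwise variance is $O(\epsilon^2)$. So some $h\in\mathcal H$ satisfies

$$\|h-f\|_n+\|h-f\|_2\lesssim\epsilon.$$

For large $K$, two applications of Chebyshev's inequality now give $|f-f_0|\le2K\epsilon$ outside a set of measure $1/10$.

Let $\Delta$ be the second difference in $x_1$ with step $\eta=(8K\epsilon/a_0)^{1/2}$. Since $\Delta f_0=2a_0\eta^2$, we have $|\Delta f|\ge a_0\eta^2$ on a set of measure at least $1/2$. For $g\in\mathcal G$, we have $|\Delta g|\le2\eta$, and $\Delta g$ vanishes outside the $2\eta$-neighborhood of $H$ hyperplanes. Therefore

$$\eta^{2q}\lesssim\int_\Omega|\Delta f|^q\le\sum_j|a_j|^q\int_\Omega|\Delta g_j|^q\lesssim P(f)\,\eta^{1+q}.\qquad∎$$

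### D.3 Proof of Proposition 10

**Step 1: the target.** Put

$$\delta=R^{-1/(L-1)},\qquad \rho=\delta^{d-1},\qquad s=\rho^{-1/d},\qquad A=c_3R^{-\alpha}\rho^{-1/p},$$

with $c_3$ small. Then

$$(\delta/R)^{q/2}=\delta,\qquad \rho^{1-q/2}=R^{-q(d-1)/2},\qquad A\rho^{1/2}=c_3R^{-\alpha_L}.\tag{5}$$

Let $\varphi\ge0$ be smooth and radial, supported in $\{|x|\le1/4\}$, with integral 1. Write $\varphi_R=R^d\varphi(R\,\cdot)$. Let $\Gamma=(s/R)\mathbb Z^d\cap[\frac13,\frac23]^d$ and $S=|\Gamma|\asymp\rho R^d$. With independent standard Gaussian $\theta_z$, set

$$f_\theta(x)=A\sum_{z\in\Gamma}\theta_z\,\varphi(R(x-z)).$$

With high probability $|\theta|^2\le2S$. Then the derivatives of $f_\theta$ of order $k\le m$ have $L^p$ norm $O(c_3R^{k-\alpha})$, so $f_\theta\in\mathcal B$. Also $\mathbb E\|f_\theta\|_n^2\asymp R^{-2\alpha_L}$. Markov's inequality completes the first assertion.

**Step 2: from samples to functions.** Let $\chi$ be smooth, supported in $[\frac18,\frac78]^d$, and equal to 1 on $[\frac14,\frac34]^d$. For $x\in\operatorname{supp}\chi$, put $v_i=(1,R(x_i-x))$ and

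$$\hat G(x)=\frac1n\sum_i\varphi_R(x_i-x)v_iv_i^\top .$$

Define the local linear fit $Qu(x)$ as the first coordinate of

$$\hat G(x)^{-1}\,\frac1n\sum_i\varphi_R(x_i-x)\,v_i\,u(x_i).$$

The matrix $\mathbb E\hat G(x)$ is a fixed positive diagonal matrix with first entry 1. So the population version of $Qu$ is $\varphi_R*u$.

Put $\eta=(R^d\log n/n)^{1/2}\le R^{-(d-1)/2}$. Let $u$ range over $\mathcal G$ and the functions $R^{-1}\varphi(R(\cdot-z))$, all of which are $O(1)$-Lipschitz. The variables $\varphi_R(x_i-x)v_i(u(x_i)-u(x))$ have size $O(R^{d-1})$ and variance $O(R^{d-2})$. Apply Bernstein's inequality to them and to the entries of $\hat G$, over nets in $x$ and $u$ of polynomial size. With high probability, uniformly in $x$ and $u$,

$$\|\hat G(x)-\mathbb E\hat G(x)\|\lesssim\eta,\qquad |Qu(x)-\varphi_R*u(x)|\lesssim\eta/R .$$

Fix such a design. The last difference is zero when $u$ is affine on the window around $x$. For $g\in\mathcal G$, this fails only on a set of measure $O(1/R)$. Each window also meets at most one bump of $f_\theta$. Hence, when $|\theta|^2\le2S$,

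$$\|\chi(Qg-\varphi_R*g)\|_2^2\lesssim R^{-d-2},\qquad \|\chi Qf_\theta-\varphi_R*f_\theta\|_2^2\lesssim\eta^2A^2\rho .\tag{6}$$

For an arbitrary function $u$, Cauchy–Schwarz and integration in $x$ give

$$\|\chi Qu\|_2\lesssim\|u\|_n.\tag{7}$$

**Step 3: a random frequency tube.** For $\omega$ uniform on the unit sphere, let

$$\Theta_\omega=\{\xi:\ R\le\xi\cdot\omega\le2R,\ \ |\xi-(\xi\cdot\omega)\omega|\le\delta R\}.$$

With $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, define $F_\omega u=A^{-1}(R^d/\rho)^{1/2}\,\hat u|_{\Theta_\omega}$. We regard $L^2(\Theta_\omega)$ as a real Hilbert space. A given $\xi$ lies in $\Theta_\omega$ with probability $O(\rho)$, so Plancherel's identity gives

$$\mathbb E_\omega\|F_\omega u\|^2\lesssim A^{-2}R^d\|u\|_2^2.\tag{8}$$

Consider the linear map

$$K_\omega\theta=F_\omega(\varphi_R*f_\theta)=(\rho R^d)^{-1/2}\,\hat\varphi(\xi/R)^2\sum_z\theta_ze^{-i\xi\cdot z}.$$

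The tube has volume $\asymp\rho R^d$, and $\hat\varphi(\xi/R)\in[\frac12,1]$ on it. Thus $\|K_\omega\|_{HS}^2\asymp S$.

The exponential sum is periodic under $\Gamma^*=(2\pi R/s)\mathbb Z^d$. Parseval's identity on a period cell gives

$$\|K_\omega\|_{op}^2\lesssim\#\big(\Gamma^*\cap(\Theta_\omega-\Theta_\omega)\big).$$

A nonzero point $2\pi Rk/s$ can lie in this set only if $|k|\le s$, and it does so with probability $O((\delta s/|k|)^{d-1})$. Summing over $k$ gives

$$\mathbb E_\omega\|K_\omega\|_{op}^2\lesssim1+\delta^{d-1}s^d=2.\tag{9}$$

**Step 4: a subnetwork is small in most tubes.** We claim that, for every $g\in\mathcal G$,

$$\mathbb E_\omega\|F_\omega(\chi Qg)\|^q\lesssim(AR)^{-q}.\tag{10}$$

By (6) and (8), it suffices to prove this with $\varphi_R*g$ in place of $Qg$.

Clip $g$ between $\pm(d+1-|x|_\infty)_+$. The result $\bar g$ equals $g$ on $\Omega$, is Lipschitz, and has compact support. Its gradient is a sum of $O(1)$ bounded vectors times indicators of bounded polytopes, each with $O(1)$ faces.

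For a face $E$ of such a polytope, let $I_E(\xi)=\int_Ee^{-i\xi\cdot x}$, and let $\xi_E$ be the projection of $\xi$ onto the direction space of $E$. We have $|I_E|\lesssim1$. The divergence theorem gives $|I_E|\le|\xi_E|^{-1}\sum_{E'}|I_{E'}|$, where $E'$ ranges over the facets of $E$. By induction, the transform of the indicator is bounded by a constant times

$$\sum_{E_1\subset\dots\subset E_d}\ \prod_{k=1}^d(1+|\xi_{E_k}|)^{-1},\qquad \dim E_k=k.$$

For each chain, choose an orthonormal basis such that $e_1,\dots,e_k$ span the direction space of $E_k$. Then $|\xi_{E_k}|\ge|\xi\cdot e_k|$ and $\xi_{E_d}=\xi$. So the transform of $\bar g$ is bounded by a constant times a sum of $O(1)$ functions of the form

$$Y(\xi)=(1+|\xi|)^{-2}\prod_{k<d}(1+|\xi\cdot e_k|)^{-1}.$$

The same bound holds for the transform of $\chi(\varphi_R*g)=\chi(\varphi_R*\bar g)$. Indeed, $|\hat\varphi|\le1$, $\hat\chi$ is Schwartz, and $Y(\xi-\xi')\le Y(\xi)(1+|\xi'|)^{d+1}$.

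Cover $\Theta_\omega$ by $O(1/\delta)$ cubes of side $4\delta R$, aligned with $(e_k)$ and centered at points $t\omega$ with $t\in[R,2R]$. Integrating one coordinate at a time gives

$$\int_{\Theta_\omega}Y^2\lesssim R^{-3}\prod_{k<d}\psi(\omega\cdot e_k),\qquad \psi(v)=\begin{cases}1,&|v|\le4\delta,\\ \delta/(Rv^2),&|v|>4\delta.\end{cases}$$

By (5) and $q<1$, we have $\int_{-1}^1\psi^{q/2}\lesssim\delta$. Also $\psi(v)^{q/2}\lesssim\delta$ for $|v|\ge d^{-1/2}$.

Divide the sphere according to which coordinate $\omega\cdot e_k$ is largest in absolute value. On each part, the other $d-1$ coordinates have bounded joint density. Hence

$$\mathbb E_\omega\prod_{k<d}\psi(\omega\cdot e_k)^{q/2}\lesssim\delta^{d-1}=\rho.$$

The expectation to be bounded is therefore $\lesssim A^{-q}(R^{d-3}/\rho)^{q/2}\rho$. By (5) this equals $(AR)^{-q}$, which proves (10).

**Step 5: conclusion.** By (9), there is a constant $C_1$ such that $\|K_\omega\|_{op}\le C_1$ on a set of directions of probability at least $0.9$. Fix an $n^{-L}$-net $\mathcal G'$ of $\mathcal G$. Call a direction in this set *good* for $\theta$ if both of the following hold:

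- $\|K_\omega\theta\|^2\ge\frac12\|K_\omega\|_{HS}^2$.
- The conclusion of Lemma 13 holds for the Gaussian vector $\theta$, with $t=\log n$, with $V$ spanned by $K_\omega^*F_\omega\chi$, and with $\mathcal U=\{K_\omega^*F_\omega(\chi Qg):g\in\mathcal G'\}$.

The first condition fails with probability $O(1/S)$, by Chebyshev's inequality. The second fails with probability at most $1/n$. By Fubini's theorem and Markov's inequality, with high probability over $\theta$, the good directions have probability at least $0.8$. Fix such a $\theta$ with $|\theta|^2\le2S$.

Let $f$ be any network with $\|f-f_\theta\|_n\le\epsilon$. Since $R^\kappa\le n$, we may assume $P(f)\le n$. Moving its subnetworks to $\mathcal G'$ preserves the cost and leaves the error at most $2\epsilon$. Put $v_\omega=F_\omega(\chi Qf)$. By (5)–(8),

$$\mathbb E_\omega\|v_\omega-K_\omega\theta\|^2\lesssim(c_2^2+\eta^2)S .$$

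For small $c_2$, this bound, (10) and Markov's inequality give a good direction $\omega$ with

$$\|v_\omega-K_\omega\theta\|\le\tfrac12\|K_\omega\theta\|,\qquad \sum_j\|a_jF_\omega(\chi Qg_j)\|^q\lesssim P(f)(AR)^{-q}.$$

For $h=K_\omega^*v_\omega/C_1^2$, the first inequality implies

$$\langle\theta,h\rangle-\tfrac1{16}|h|^2\ge\big(\tfrac12-\tfrac9{64}\big)\|K_\omega\theta\|^2/C_1^2\gtrsim S .$$

Since $Q1=1$, the constant term of $f$ contributes an element of $V$ to $h$. Lemma 13 therefore bounds the left side by $C(\log n)\big(1+P(f)(AR)^{-q}\big)$. As $S$ grows at least like a power of $n$,

$$P(f)\gtrsim\frac{S(AR)^q}{\log n}\asymp\frac{R^{\kappa-q\alpha_L}}{\log n}\asymp\frac{\epsilon^{q-\kappa/\alpha_L}}{\log n}.\qquad∎$$

## E Proof of the Main Theorems

*Proof of Theorem 1.* Choose

$$\epsilon^2=n^{-\frac{2\alpha_L}{2\alpha_L+d}}+e^{-cL}n^{-\frac{2\gamma_L}{2\gamma_L+d}},\qquad \lambda=C_0L^2(\log n)\,\lambda_*(\epsilon).\tag{11}$$

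For $c$ small enough,

$$\epsilon^{-d/\alpha_L}\le n\epsilon^2,\qquad e^{-c_1Ld/\kappa}\epsilon^{-d/\gamma_L}\le n\epsilon^2 .$$

So the network $f$ of Theorem 7 has $P(f)\lesssim(\log n)^CP_*(\epsilon)$. In both designs it also satisfies $\mathbb E\|f-f_0\|_n^2\lesssim\epsilon^2\log^2n$. Proposition 6, applied conditionally on the design, bounds the contribution of its event to the MSE by $CL^2(\log n)^C\epsilon^2$.

Off that event, use $\|\hat f-f_0\|_n\le\|y\|_n+\sigma\|Z\|_n$. The right side has bounded fourth moment, so this contribution is $O(n^{-2})$. ∎

*Proof of Theorem 2.* We prove the bound separately with $b=\gamma_L$ and $b=\alpha_L$ in place of $\beta$. Put

$$\epsilon=n^{-b/(2b+d)}(\log n)^{-C'},$$

which is admissible. For any fixed $C$, the inequality

$$\epsilon^{q-\kappa/b}\le(\log n)^CP_*(\epsilon)\tag{12}$$

is false once $C'$ and $n$ are large. It therefore suffices to find a target for which, with high probability, $\|\hat f-f_0\|_n\le\epsilon$ implies (12).

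*Case $b=\gamma_L$.* Take $f_0=a_0x_1^2\in\mathcal B$. Its linear interpolant $f$ with $J=\lceil c'\epsilon^{-1/2}\rceil$ pieces has cost $O(J^{1-q})$ and uniform error $O(\epsilon/c'^2)$. For a small constant $c'$, Proposition 9 gives $3P(f)\le P(\hat f)/2$. Proposition 8 then gives $P(\hat f)\le(\log n)^CP_*(\epsilon)$. Together with Proposition 9, this is (12).

*Case $b=\alpha_L$, with $d\ge2$ and $p<2$.* Define $R$ by $\epsilon=c_2R^{-\alpha_L}$. Since $\alpha_L>d/p-d(1/p-1/2)=d/2$, we have $R^{2d-1}\log n\le n$. Take $f_0=f_\theta$. Proposition 10 and Proposition 8 with $f=0$ give (12). Averaging over $\theta$ yields a deterministic target in $\mathcal B$ with MSE at least $\epsilon^2/2$.

*Case $b=\alpha_L$, with $d=1$ or $p\ge2$.* Here $\alpha_L=\alpha$, and the classical minimax bound applies directly to every estimator. For our loss, it follows from Assouad's lemma conditionally on the design. Use $\asymp R^d$ disjoint bumps of width $1/R$ and height $cR^{-\alpha}$, with $R=n^{1/(2\alpha+d)}$. With high probability each has squared empirical norm $\asymp1/n$, so the worst-case MSE is $\gtrsim R^d/n$. ∎
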